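# Minimax Limits of Coupling-matrix Guarantees for Binary Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration guarantees for binary segmentation were recently derived from a concentration inequality governed by the squared row sums of a coupling matrix. We determine how far these guarantees can be improved. For every entrywise bound on the matrix and every confidence level of at least $3/4$, we find the minimax error of estimating the mean label, up to universal constants. For summable bounds that are nonincreasing in the distance between pixels, the answer replaces the row sum $R$ by an explicit quantity $K\in[\sqrt R,R]$. Suppose that the labels in each of $B$ bins share their conditional mean. Then histogram binning with $N_b$ pixels per bin has error $O(K\sqrt{\log(B/\alpha)/N_b})$ with probability $1-\alpha$. For sufficiently large images and samples, no calibrator using the same bins improves this order in the worst case. For the decay $a\exp(-(d/\ell)^\beta)$, with $a,\beta$ fixed and $\ell$ large, one independent sample costs $K^2\asymp\ell^2\log^{2/\beta}\ell$ pixels, whereas the row-sum bound charges $\ell^4$.

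## 1 Introduction

A segmentation model is calibrated if its pixel-wise confidences agree with the corresponding label frequencies. Histogram binning (Zadrozny & Elkan, 2001) groups similar confidences into bins and reports the observed frequency in each bin. For independent data, its finite-sample guarantees are due to Gupta et al. (2020) and Gupta & Ramdas (2021). We use the pixel-wise form of their criterion.

**Definition 1.1** (Conditional calibration). A predictor $h$ fitted on calibration data is $(\varepsilon,\alpha)$-conditionally calibrated at pixel $x$ if, with probability at least $1-\alpha$ over these data, $|\mathbb E[Y_x\mid h(X)_x=r]-r|\le\varepsilon$ for every value $r$ of $h(X)_x$.

Viti & Holler (2026) obtain such guarantees for segmentation by treating every pixel as a data point. They describe the dependence among the $n$ labels of a bin by the coupling matrix $\bar D$ of Chazottes et al. (2007). Let $R_i$ be its row sums, and let $\bar q_i$ bound the variance of label $i$ given the earlier labels. Their main theorem says that, with probability at least $1-2e^{-L}$, the average label $g$ satisfies
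$$
n|g-\mathbb Eg|\le\sqrt{2L\sum\nolimits_i\bar q_iR_i^2}+\tfrac13R_{\max}L. \tag{1}
$$
They evaluate (1) by fitting a stretched exponential to the entries of $\bar D$. If influence extends over $\ell$ pixels in two dimensions, then $R_i^2$ is of order $\ell^4$, although the region influenced has area of order $\ell^2$. We ask how much of this cost is forced by the coupling matrix.

The quadratic cost is common to matrix-based inequalities. Applied to an average, the bounds of Samson (2000), Chazottes et al. (2007), Kontorovich & Ramanan (2008) and Li (2026) involve the squared row sums, or a squared operator norm, of a matrix that dominates the influences between labels. Kontorovich (2007) constructs processes with prescribed $\eta$-mixing coefficients, but this does not determine the largest deviations that a matrix permits.

Costs linear in the size of the dependence region are known under other hypotheses. These include projective conditions (Rio, 2000; Dedecker, 2001), Markov chains (Paulin, 2015) and read-$k$ families (Finner, 1992; Gavinsky et al., 2015). The closest minimax result for images is that of Young (2026). Under exponential $\beta$-mixing between arbitrary regions, it identifies the cost as the squared correlation range, up to logarithms of the image size. Its lower bound uses blocks of identical labels. The matrix estimated by Viti and Holler controls only the effect of one pixel on another, and an off-diagonal bound below one excludes such blocks.

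**Our contribution.** We give matching upper and lower bounds for every entrywise bound on the coupling matrix and every confidence level of at least $3/4$ (Theorem 2.2). No geometry, stationarity or minimum sample size is assumed. If the off-diagonal entries stay away from one, we also determine the dependence on a common variance bound, up to the Bernstein term (Corollary 2.3). Theorem 2.4 is a version of the upper bound with practical constants, and it contains (1).

We then find the minimax conditional calibration error for every summable, nonincreasing radial decay, for sufficiently large images and samples (Theorems 3.2 and 3.3). This lower bound needs a second construction, because all pixels of a bin must have exactly the same mean.

The upper bounds use the entropy method of Marton (1996), and the lower bounds use the standard reduction to testing (Tsybakov, 2009). Section 2 treats concentration, Section 3 treats calibration, and Section 4 evaluates the bounds for stretched exponential decay. All proofs are in Appendix A.

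## 2 Optimal Concentration under Spatial Dependence

Let $\sigma\in\{0,1\}^n$ have law $P$, and put $g=n^{-1}\sum_i\sigma_i$ and $p_i=P(\sigma_i=1\mid\sigma_{<i})$. Let $\bar q_i$ be the largest value of $p_i(1-p_i)$ over pasts of positive probability.

### 2.1 The coupling matrix and its envelope

For $i<j$, the influence of site $i$ on site $j$ is
$$
\Delta_{ij}=P(\sigma_j=1\mid\sigma_{<i},\sigma_i=1)-P(\sigma_j=1\mid\sigma_{<i},\sigma_i=0).
$$
We set it to zero if $p_i\in\{0,1\}$, and we put $\Delta_{ii}=1$. An *envelope* is an upper triangular matrix $D\in[0,1]^{n\times n}$ with unit diagonal. From now on, $R_i$ denotes its $i$-th row sum and $R_{\max}=\max_iR_i$.

**Definition 2.1.** For $p\in(0,1]$, the class $\mathcal P(D,p)$ consists of the laws with $|\Delta_{ij}|\le D_{ij}$ and $p_i\le p$ almost surely, for all $i\le j$.

Such a law belongs to $\mathcal P^*(D,p)$ if it has full support and the following holds for every $i$ and every past $\sigma_{<i}$. The laws of $\sigma_{>i}$ given $\sigma_i=0$ and given $\sigma_i=1$ have a maximal coupling that disagrees at each $j>i$ with probability at most $D_{ij}$.

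Viti and Holler define their matrix through couplings and estimate it through influences. We prove upper bounds on $\mathcal P$ and lower bounds on $\mathcal P^*$, so both readings are covered. The choice $p=1$ places no restriction on $p_i$ and is the main case. Smaller $p$ serves to handle the variance factor.

### 2.2 The column budget

The martingale $M_i^j=\mathbb E[\sigma_j\mid\sigma_{\le i}]$ has increments
$$
M_i^j-M_{i-1}^j=(\sigma_i-p_i)\Delta_{ij},\qquad 1\le i\le j. \tag{2}
$$
Their orthogonality, as in the projection method of Hannan (1973), gives
$$
\sum_{i\le j}\mathbb E\big[p_i(1-p_i)\Delta_{ij}^2\big]=\operatorname{Var}(\sigma_j)\le\tfrac14 .
$$
Thus each *column* of influences has an $\ell^2$ budget. The coupling matrix can exceed this budget greatly, because the worst past is chosen separately for each entry. For example, suppose that a label copies the first of $m$ fair bits that is preceded by a raised random flag. Its column then has $m$ entries equal to one.

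We restore the budget by defining
$$
\Phi_{D,p}(L)=\max_{t,w}\ \sum_{j=1}^n\min\Big\{p,\ t_j+\sum_{i<j}t_iw_{ij}\Big\}, \tag{3}
$$
where the maximum is subject to
$$
0\le t_i\le p,\qquad \sum_it_i^2\le pL,\qquad 0\le w_{ij}\le\min\{p,D_{ij}\},\qquad \sum_{i<j}w_{ij}^2\le p\ \text{ for each }j.
$$
Here $t_i$ represents a bias introduced at site $i$, and $w_{ij}$ is the fraction of it passed to site $j$. Cauchy–Schwarz gives $\Phi_{D,p}(L)\le(pL\sum_iR_i^2)^{1/2}$, which has the form of the leading term of (1).

### 2.3 Main Theorem

**Theorem 2.2** (Minimax error for every envelope). *Let $D$ be an envelope, $p\in(0,1]$, $\alpha\in(0,1/4]$ and $L=\log(1/\alpha)$.*

*(a) Every $P\in\mathcal P(D,p)$ satisfies*
$$
P\Big(n|g-\mathbb Eg|>3\,\Phi_{D,p}(L)+9R_{\max}L\,\mathbf 1_{\{p<1\}}\Big)\le\alpha .
$$

*(b) There are $P_0,P_1\in\mathcal P^*(D,p)$ such that every estimator $\hat g(\sigma)$, possibly randomized, satisfies*
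$$
\max_{\lambda\in\{0,1\}}P_\lambda\Big(n|\hat g-\mathbb E_\lambda g|\ge\tfrac1{768}\Phi_{D,p}(L)\Big)>\alpha .
$$

When only the envelope is known, the minimax error is therefore
$$
\boxed{\ \varepsilon\asymp n^{-1}\,\Phi_{D,1}\big(\log(1/\alpha)\big)\ }
$$
with universal constants, and the plain average attains it. A variance bound $\bar q_i\le q$ allows $p_i$ to be near either endpoint. However, switching between the endpoints requires an influence close to one, which leads to the next result.

**Corollary 2.3** (The variance factor). *Let $q\in(0,1/4]$, and suppose that $D_{ij}\le d_*<1$ for all $i<j$. On the class $\{P\in\mathcal P(D,1):\max_i\bar q_i\le q\}$, both parts of Theorem 2.2 hold with $p=q$, after the threshold in (a) is multiplied by $16/(1-d_*^2)^2$.*

The following bound has better constants and requires only sorting the rows of $D$.

**Theorem 2.4** (Trimmed row sums). *Let $P\in\mathcal P(D,1)$, $k\in\{0,\dots,n\}$ and $L>0$. Let $T_i$ be the sum of row $i$ after its $k$ largest entries are deleted. With probability at least $1-2e^{-L}$,*
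$$
n|g-\mathbb Eg|\le\sqrt{\frac{nkL}{2}}+e^{\sqrt{8kL/n}}\left(\sqrt{2L\sum\nolimits_i\bar q_iT_i^2}+\frac L3\max_iT_i\right).
$$

For $k=0$ this is (1). If all $T_i$ vanish, it has the form of the read-$k$ Hoeffding bound of Gavinsky et al. (2015). The treatment of the deleted entries is an entropy version of the Hölder argument of Finner (1992).

## 3 Calibration Guarantees

### 3.1 The effective row sum

We enumerate the pixels of an $H\times W$ image in raster order. The offsets from a pixel to later pixels lie in
$$
\mathbb H=\{z\in\mathbb Z^2:\ z_1>0,\ \text{or } z_1=0<z_2\}.
$$
A *profile* is a nonincreasing function $\delta:[1,\infty)\to[0,1]$ with finite row sum $R=1+\sum_{z\in\mathbb H}\delta(\|z\|)$. It defines an envelope on any set of pixels: $D_{xy}=\delta(\|y-x\|)$ if $x$ precedes $y$ in the same image, and $D_{xy}=0$ across images. Its *effective row sum* is
$$
K_p=1+\sup\Big\{\sum_{z\in\mathbb H}w_z:\ 0\le w_z\le\min\{p,\delta(\|z\|)\},\ \sum_zw_z^2\le p\Big\},\qquad K=K_1 . \tag{4}
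$$
This functional is related to the $\ell^1$–$\ell^2$ interpolation norm that describes the tails of Rademacher sums (Montgomery-Smith, 1990). Clearly $K\le R$, and the choice $w_z=\delta(\|z\|)/\sqrt R$ gives $K\ge\sqrt R$.

**Lemma 3.1.** *For the envelope of a profile on any set of $n$ pixels,*
$$
\Phi_{D,p}(L)\le\min\{pn,\ K_p\sqrt{pnL}\}.
$$
*Conversely, let $r\ge1$ be an integer such that restricting (4) to $\|z\|_\infty\le r$ leaves a value of at least $K_p/2$. If the set consists of whole images with $H,W\ge4r$, then $\Phi_{D,p}(L)$ is at least one sixth of the right-hand side.*

### 3.2 Binning scheme and calibrator

Fix a predictor $f$ and $B$ bins, and let $J(X)_x$ be the bin containing $f(X)_x$. We observe $N_{cal}$ independent copies of $(X,Y)$, and we make two assumptions.

- **(A1)** There are $\pi_1,\dots,\pi_B$ such that $\mathbb E[Y_x\mid J(X)]=\pi_{J(X)_x}$ for every $x$.
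- **(A2)** Given $J(X)$, the labels of each bin have a law in $\mathcal P(D,1)$, where $D$ is the envelope of a profile $\delta$.

Assumption (A1) expresses the translation invariance and conditional independence hypotheses of Viti and Holler. The latter is read jointly over all other pixels, as in their proof.

A calibrator for these bins uses the data to choose values $h_1,\dots,h_B$. An arbitrarily small perturbation makes them distinct, and then $\mathbb E[Y_x\mid h(X)_x=h_b]=\pi_b$. At a pixel that can fall in every bin, the error in Definition 1.1 is thus $\max_b|h_b-\pi_b|$. Histogram binning takes $h_b=\hat\pi_b$, the average of the $N_b$ calibration labels in bin $b$.

### 3.3 Calibration Theorems

**Theorem 3.2** (Upper bound). *Assume (A1) and (A2), and let $\alpha\in(0,1/4]$. With probability at least $1-\alpha$, every nonempty bin satisfies*
$$
|\hat\pi_b-\pi_b|\le3K\sqrt{\log(B/\alpha)/N_b}.
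$$

**Theorem 3.3** (Lower bound). *There is a universal $c_0>0$, and for every profile $\delta$ there is a number $n_0(\delta)$, such that the following holds. Let $\alpha\in(0,1/4]$, $B\mid H$ and $4\mid W$, and suppose that*
$$
\min\{H/B,\,W\}\ge n_0,\qquad N_{cal}HW/B\ge n_0\log(B/\alpha).
$$
*Then there are a predictor, $B$ bins and $B+1$ distributions satisfying (A1) and (A2), even with $\mathcal P^*$ in place of $\mathcal P$, with these properties. Each pixel falls in each bin with probability $1/B$, and $N_b=N_{cal}HW/B$. Every calibrator for these bins satisfies, under at least one of the distributions,*
$$
\mathbb P\Big(\max_b|h_b-\pi_b|\ge c_0K\sqrt{\log(B/\alpha)/N_b}\Big)>\alpha .
$$

In this regime, neither reweighting nor subsampling the pixels improves the worst-case order, and the union bound over bins is sharp. For $B=1$ the input image in our construction is constant, so the conclusion also covers calibrators that use spatial context.

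Some condition on the image size is necessary. Take $B=1$, with $\delta=1/\ell$ on $[1,\ell]$ and zero beyond, so that $K\asymp\ell$. The envelope restricted to the first row of an image has row sums at most $2$. By (A1), averaging only the first rows gives error $O(\sqrt{\log(1/\alpha)/(N_{cal}W)})$. This is smaller than the order in Theorem 3.3 when $H\ll\ell^2$.

## 4 Evaluation of the Theoretical Bound

We now specialize to the decay family fitted by Viti and Holler.

**Proposition 4.1.** *Let $\delta(d)=a\exp(-(d/\ell)^\beta)$, with $0<a\le1$, $\ell\ge1$ and $\beta>0$. Up to constants depending only on $\beta$,*
$$
R\asymp1+a\ell^2,\qquad
K\asymp\begin{cases}1+a\ell^2,& a\ell\le1,\\[2pt] \ell\,\log^{1/\beta}(ea\ell),& a\ell\ge1.\end{cases}
$$

The row sum therefore has the optimal order exactly when $a\ell=O(1)$. For fixed $a$ and large $\ell$, the cost $R^2\asymp\ell^4$ falls to $K^2\asymp\ell^2\log^{2/\beta}\ell$. By Theorem 3.3, the logarithm cannot be removed for large images, so the natural guess $\ell^2$ is too optimistic.

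For a numerical illustration, take $a=\beta=1$, $\ell=10$ and $\bar q_i=1/4$, and approximate lattice sums by integrals. Then $R\approx314$. Trimming the entries within distance $48$ in Theorem 2.4 gives $\sqrt k+T_i\approx60+15$. For large two-dimensional bins and large $n$, the same guarantee then needs about 17 times fewer pixels.

The improvement has to use the individual entries of $D$. Given $q$ and $R$, spread the mass $R-1$ evenly over a sufficiently large half-disc. The profile itself is then feasible in (4) with $p=q$, so $K_q=R$. For large images, Theorem 2.2(b) and Lemma 3.1 give a lower bound of order $R\sqrt{qL/n}$. As a function of $q$ and $R$ alone, the leading term of (1) is optimal up to a constant.

## 5 Conclusions and Limitations

The best guarantee that follows from an entrywise bound on the coupling matrix is given, up to universal constants, by the variational problem (3). Under radial decay and common bin means, histogram binning is minimax optimal in order for large images and samples, with $K$ in place of $R$.

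Our upper bounds assume a valid envelope, and we do not address the error made in estimating one. The lower bounds are worst-case statements, so further structure in real masks may allow smaller errors. We report no experiments. The dependence on a small variance bound is determined only up to the Bernstein term, and only when off-diagonal influences stay away from one. Finally, the minimax error under (A1) for small images remains open.

## A Proofs

For a law $Q\ll P$, write $p_i'=Q(\sigma_i=1\mid\sigma_{<i})$ and $\eta_i=p_i'-p_i$. Let $\mathrm{kl}_i$ be the relative entropy of Bernoulli$(p_i')$ with respect to Bernoulli$(p_i)$. The chain rule gives $\mathrm{KL}(Q\|P)=\sum_i\mathbb E_Q\mathrm{kl}_i$.

Both upper bounds use Marton's conditioning argument:
$$
\text{if }\ \mathbb E_Qg-\mathbb E_Pg\le\varepsilon\ \text{ whenever }\ \mathrm{KL}(Q\|P)\le L,\ \text{ then }\ P(g-\mathbb E_Pg>\varepsilon)\le e^{-L}. \tag{5}
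$$
Indeed, if the event had larger probability, conditioning $P$ on it would give a $Q$ that violates the hypothesis. The same holds for $-g$.

### A.1 Proof of Theorem 2.2(a)

**Lemma A.1.** *If $P\in\mathcal P(D,p)$ and $\mathrm{KL}(Q\|P)\le L$, then*
$$
\sum_j|\mathbb E_Q\sigma_j-\mathbb E_P\sigma_j|\le\sqrt6\,\Phi_{D,p}(L)+6R_{\max}L\,\mathbf 1_{\{p<1\}}.
$$

*Proof.* We build a feasible point of (3) from $Q$.

*The entropy budget.* Put $u_i=p_i'(1-p_i')+|\eta_i|$, so that $|\eta_i|\le u_i\le p+2|\eta_i|$. For $s$ between $p_i$ and $p_i'$ we have $s(1-s)\le u_i$. Hence, with the convention $0/0=0$,
$$
\mathrm{kl}_i=\int_{p_i}^{p_i'}\frac{p_i'-s}{s(1-s)}\,ds\ge\frac{\eta_i^2}{2u_i}.
$$
Let $G_i=\{|\eta_i|\le p\}$, and define nonnegative numbers $t_i,\zeta_i$ by
$$
t_i^2=\frac p2\,\mathbb E_Q\Big[\frac{\eta_i^2}{u_i};\,G_i\Big],\qquad \zeta_i=\mathbb E_Q\big[|\eta_i|;\,G_i^c\big].
$$
Then $t_i\le p$ and $\sum_it_i^2\le pL$. On $G_i^c$ we have $u_i\le3|\eta_i|$, so $|\eta_i|\le6\,\mathrm{kl}_i$. As $G_i^c$ is empty when $p=1$,
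$$
\sum_i\zeta_i\le6L\,\mathbf 1_{\{p<1\}}. \tag{6}
$$

*The column budget under $Q$.* Fix $j$. For $0\le i<j$ we have $M_i^j=\mathbb E_P[p_j\mid\sigma_{\le i}]\in[0,p]$. In particular $|\Delta_{ij}|\le p$ for $1\le i<j$. For these $i$, (2) gives
$$
\begin{aligned}
\mathbb E_Q\big[(M_i^j-\tfrac p2)^2-(M_{i-1}^j-\tfrac p2)^2\,\big|\,\sigma_{<i}\big]
&=\big(p_i'(1-p_i')+\eta_i^2\big)\Delta_{ij}^2+2(M_{i-1}^j-\tfrac p2)\eta_i\Delta_{ij}\\
&\ge u_i\Delta_{ij}^2-2p|\eta_i\Delta_{ij}|.
\end{aligned}
$$
Set $a_j=\sum_{i<j}\mathbb E_Q|\eta_i\Delta_{ij}|$ and $\rho_j=\max\{1,a_j/p\}$. Taking expectations and summing over $i<j$ gives
$$
\sum_{i<j}\mathbb E_Q[u_i\Delta_{ij}^2]\le\frac{p^2}4+2pa_j\le\frac94p^2\rho_j . \tag{7}
$$
Define $w_{ij}\ge0$ by
$$
w_{ij}^2=\frac{\mathbb E_Q[u_i\Delta_{ij}^2;\,G_i]}{3p\rho_j^2}.
$$
Since $u_i\le3p$ on $G_i$, we have $w_{ij}\le\min\{p,D_{ij}\}$. By (7), $\sum_{i<j}w_{ij}^2\le p$. Thus $(t,w)$ is feasible.

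*The shift of each mean.* Cauchy–Schwarz gives
$$
\mathbb E_Q[|\eta_j|;G_j]\le\sqrt6\,t_j,\qquad \mathbb E_Q[|\eta_i\Delta_{ij}|;G_i]\le\sqrt6\,\rho_jt_iw_{ij}.
$$
The first expectation is also at most $p$. Since $M_{j-1}^j=p_j$, equation (2) yields
$$
|\mathbb E_Qp_j-\mathbb E_Pp_j|\le\min\{p,a_j\}=\frac{a_j}{\rho_j}\le\sqrt6\sum_{i<j}t_iw_{ij}+\sum_{i<j}D_{ij}\zeta_i .
$$
Now $\mathbb E_Q\sigma_j-\mathbb E_P\sigma_j=\mathbb E_Q\eta_j+(\mathbb E_Qp_j-\mathbb E_Pp_j)$. Therefore
$$
\begin{aligned}
|\mathbb E_Q\sigma_j-\mathbb E_P\sigma_j|
&\le\min\{p,\sqrt6\,t_j\}+\min\Big\{p,\sqrt6\sum_{i<j}t_iw_{ij}\Big\}+\sum_{i\le j}D_{ij}\zeta_i\\
&\le\sqrt6\min\Big\{p,\ t_j+\sum_{i<j}t_iw_{ij}\Big\}+\sum_{i\le j}D_{ij}\zeta_i,
\end{aligned}
$$
where the last step uses $2\le\sqrt6$. Sum over $j$ and apply (6). ∎

Rescaling $t$ shows that $\Phi_{D,p}(3L/2)\le\sqrt{3/2}\,\Phi_{D,p}(L)$. Apply Lemma A.1 and (5) to both tails at level $3L/2$. Since $2e^{-3L/2}\le\alpha$ for $\alpha\le1/4$, part (a) follows. ∎

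### A.2 Tools for the lower bounds

**Lemma A.2** (Testing). *Let $B\ge1$ and $\alpha\le1/4$. If $A_0,\dots,A_B$ are disjoint events with $P_b(A_b)\ge1-\alpha$ for every $b$, then $\max_{b\ge1}\mathrm{KL}(P_b\|P_0)\ge\frac13\log(B/\alpha)$.*

*Proof.* Some $b\ge1$ has $P_0(A_b)\le\alpha/B$. The binary entropy on $[3/4,1]$ is below $0.563$. Data processing therefore gives $\mathrm{KL}(P_b\|P_0)\ge\frac34\log(B/\alpha)-0.563$. Finally, $0.563<\frac5{12}\log4\le\frac5{12}\log(B/\alpha)$. ∎

**Lemma A.3** (Maximal couplings). *Any coupling of two laws on $\{0,1\}^m$ can be replaced by a maximal coupling without increasing the disagreement probability at any coordinate.*

*Proof.* The couplings with no larger disagreement probabilities form a compact set. Choose one with the largest mass on the diagonal. Suppose that it charges both $(x,y)$ and $(y,z)$, where $x\ne y$ and $y\ne z$. Move a small equal mass from these pairs to $(x,z)$ and $(y,y)$. This preserves the marginals, increases no disagreement probability, and increases the diagonal mass, which is a contradiction. Hence the mass at each $(y,y)$ equals the smaller of the two marginal masses at $y$. ∎

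Both constructions use the clipping function $\psi(z)=\max\{-1,\min\{1,z/3\}\}$.

**Lemma A.4** (Response of a clipped sum). *Let $p\in(0,1]$, $0\le\tau_i\le p/2$, $0\le c_i\le1$ and $p\sum_ic_i^2\le1$. For $\lambda\in[0,1]$, let the $\xi_i$ be independent Bernoulli$(p/2+\lambda\tau_i)$ variables. Put $Z=\sum_ic_i(\xi_i-p/2)$, $\Psi(\lambda)=\mathbb E\psi(Z)$ and $m=\sum_ic_i\tau_i$. Then*
$$
\tfrac16\min\{1,m\}\le\Psi(1)-\Psi(0)\le\tfrac13m .
$$

*Proof.* Let $Z_{-i}$ be $Z$ without its $i$-th term. Then
$$
\Psi'(\lambda)=\sum_i\tau_i\,\mathbb E\big[\psi(Z_{-i}+c_i(1-\tfrac p2))-\psi(Z_{-i}-c_i\tfrac p2)\big].
$$
The difference in brackets lies in $[0,c_i/3]$, and it equals $c_i/3$ when $|Z_{-i}|\le2$. If $\lambda m\le1$, then $\mathbb EZ_{-i}^2\le1+(\lambda m)^2\le2$, so this event has probability at least $1/2$. Thus $0\le\Psi'\le m/3$ everywhere, and $\Psi'\ge m/6$ when $\lambda m\le1$. Integrate over $\lambda$. ∎

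### A.3 Proof of Theorem 2.2(b)

Let $(t,w)$ attain $\Phi=\Phi_{D,p}(L)$. For $I\subseteq\{1,\dots,n\}$, put $m_j(I)=\sum_{i\in I,\,i<j}t_iw_{ij}$.

*Choice of sources.* Let $I$ be uniformly random. Then $m_j(I)$ and $m_j(I^c)$ have the same law, and they are independent of the event $\{j\in I\}$. Since $\min\{p,\cdot\}$ is subadditive, the left side of (8) has expectation at least $\Phi/4$. We can therefore fix $I$ with
$$
\sum_{j\in I}t_j+\sum_{j\notin I}\min\{p,m_j(I)\}\ge\Phi/4 . \tag{8}
$$

*The two laws.* Under $P_\lambda$, the labels $\sigma_i$ with $i\in I$ are independent Bernoulli$(p/2+\lambda t_i/4)$ variables, which we call sources. Given the sources, the other labels are independent, with
$$
P_\lambda(\sigma_j=1\mid\sigma_I)=\frac p2+\frac p4\,\psi\Big(\frac1p\sum_{i\in I,\,i<j}w_{ij}\big(\sigma_i-\tfrac p2\big)\Big). \tag{9}
$$
Only earlier sources enter (9). Each source is thus independent of its past, and every $p_j$ lies in $[p/4,3p/4]$.

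*The envelope.* Fix a past $\sigma_{<i}$, and give $\sigma_i$ opposite values in two copies. Use the same later sources in both copies, and sample (9) with common uniform variables. If $i\notin I$, the futures agree. If $i\in I$, they disagree at $j$ with probability at most $w_{ij}/12\le D_{ij}$. By Lemma A.3, $P_\lambda\in\mathcal P^*(D,p)$.

*Separation and entropy.* From $P_0$ to $P_1$, the mean of a source $j$ increases by $t_j/4$. For $j\notin I$, apply Lemma A.4 with $c_i=w_{ij}/p$ and $\tau_i=t_i/4$. The mean of $\sigma_j$ increases by at least
$$
\frac p{24}\min\Big\{1,\frac{m_j(I)}{4p}\Big\}\ge\frac1{96}\min\{p,m_j(I)\}.
$$
By (8), $n(\mathbb E_1g-\mathbb E_0g)\ge\Phi/384$.

The kernel (9) does not depend on $\lambda$. Bounding the relative entropy of each source by its $\chi^2$-divergence gives
$$
\mathrm{KL}(P_1\|P_0)\le\sum_{i\in I}\frac{(t_i/4)^2}{(p/2)(1-p/2)}\le\frac L4 .
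$$
The two events $\{n|\hat g-\mathbb E_\lambda g|<\Phi/768\}$ are disjoint. Lemma A.2 with $B=1$ completes the proof. ∎

### A.4 Proof of Corollary 2.3

The lower bound holds because the class contains $\mathcal P^*(D,q)$. For the upper bound, dividing $t$ and $w$ by $\lambda$ shows that
$$
\Phi_{D,\lambda q}\le\lambda^2\Phi_{D,q}\qquad(1\le\lambda\le1/q).
$$
If $4q\ge1-d_*^2$, use Theorem 2.2(a) with $p=1$ and take $\lambda=1/q$.

Otherwise, let $p<1/2$ solve $p(1-p)=q$. Then $q\le p\le2q$ and $1-2p>d_*$. Every value of $p_j$ lies in $[0,p]$ or in $[1-p,1]$.

We claim that, for each $j$, only one of these intervals occurs. We show by backward induction on $i<j$ that all positive-probability extensions of a prefix $\sigma_{\le i}$ give the same interval. This is trivial for $i=j-1$. If the two continuations of a prefix $\sigma_{<i}$ gave different intervals, then $|\Delta_{ij}|\ge1-2p>d_*$, which is impossible. The case $i=0$ is the claim.

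Complementing the labels whose interval is $[1-p,1]$ gives a law in $\mathcal P(D,p)$. Relative entropy and the left side of Lemma A.1 are invariant under this operation. The bound of Theorem 2.2(a) with parameter $p$ therefore holds for the original law. Finally, $\Phi_{D,p}\le4\Phi_{D,q}$. ∎

### A.5 Proof of Theorem 2.4

Let $\mathrm{KL}(Q\|P)\le L$, and put $V=\sum_i\bar q_iT_i^2$ and $c=\max_iT_i/3$. We use the entropy inequality $\mathbb E_QU\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^U$, conditionally on $\sigma_{<i}$. We also use the Bennett–Bernstein bound (Boucheron et al., 2013, Chapter 2): a centered variable $U\le1$ satisfies
$$
\log\mathbb Ee^{sU}\le\frac{s^2\operatorname{Var}U}{2(1-s/3)}\qquad(0\le s<3).
$$
Applied to $\lambda T_i\operatorname{sign}(\eta_i)(\sigma_i-p_i)$, with $\lambda>0$ and $c\lambda<1$, these give
$$
\lambda T_i|\eta_i|\le\mathrm{kl}_i+\frac{\lambda^2\bar q_iT_i^2}{2(1-c\lambda)}.
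$$
Taking expectations, summing and optimizing over $\lambda$ yields
$$
\sum_iT_i\,\mathbb E_Q|\eta_i|\le\sqrt{2VL}+cL . \tag{10}
$$
If $k=0$, the left side of (10) bounds $n(\mathbb E_Qg-\mathbb E_Pg)$ by (2).

If $k\ge1$, set $\mu=\sqrt{8kL/n}$ and $F(x)=\log(1+(e^\mu-1)x)$. For $i\le j$,
$$
\mathbb E_Q\big[F(M_i^j)-F(M_{i-1}^j)\mid\sigma_{<i}\big]\le\min\big\{\mathrm{kl}_i,\ (e^\mu-1)D_{ij}|\eta_i|\big\}.
$$
The first bound is the entropy inequality, since $e^{F(M_i^j)}$ is a $P$-martingale. The second follows from (2), the concavity of $F$, and $0\le F'\le e^\mu-1$.

Use the first bound for the deleted entries and the second for all others. We have $F(\sigma_j)=\mu\sigma_j$, and Hoeffding's lemma gives $F(x)\le\mu x+\mu^2/8$. Summing over all $i\le j$,
$$
\mu n(\mathbb E_Qg-\mathbb E_Pg)\le\frac{n\mu^2}8+kL+(e^\mu-1)\sum_iT_i\,\mathbb E_Q|\eta_i|.
$$
Divide by $\mu$, and use (10) and $(e^\mu-1)/\mu\le e^\mu$. In both cases, (5) gives the upper tail. Complementing all labels gives the lower tail. ∎

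### A.6 Proof of Lemma 3.1

The bound $pn$ is immediate. Given a feasible $(t,w)$, define $\bar w_z\ge0$ by $\bar w_z^2=n^{-1}\sum_xw_{x,x+z}^2$, where absent entries are zero. Summing the column constraints shows that $\bar w$ is feasible in (4). Cauchy–Schwarz, applied for each offset separately, gives
$$
\sum_xt_x+\sum_{z\in\mathbb H}\sum_xt_xw_{x,x+z}\le\sqrt{pnL}\,\Big(1+\sum_z\bar w_z\Big)\le K_p\sqrt{pnL}.
$$

For the converse, take $t_x=\min\{p,\sqrt{pL/n}\}$ and $w_{xy}=w_{y-x}$, where $(w_z)$ solves the restricted problem. At least $3n/8$ pixels $y$ have all the predecessors $y-z$, with $z\in\mathbb H$ and $\|z\|_\infty\le r$, inside their image. Each of them contributes at least $\frac12\min\{p,K_p\sqrt{pL/n}\}$ to (3). Since $3/16>1/6$, the claim follows. ∎

### A.7 Proofs of the Calibration Theorems

*Proof of Theorem 3.2.* Condition on the bin maps of all calibration images. The images remain independent. By (A2), the concatenated labels of bin $b$ have a law in $\mathcal P(D,1)$ for the block-diagonal envelope. By (A1), their average has mean $\pi_b$. Apply Theorem 2.2(a) at level $\alpha/B$, then Lemma 3.1 and a union bound. ∎

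*Proof of Theorem 3.3.* Put $L=\log(B/\alpha)$ and $\tau=\sqrt{L/(20N_b)}$, so that $\tau\le(20n_0)^{-1/2}$.

**Step 1: reduction to one band.** Cut the image into $B$ horizontal bands of equal height. It suffices to construct laws $\nu_0,\nu_\tau\in\mathcal P^*(D,1)$ on one band with two properties:

1. Every label has mean $1/2$ under $\nu_0$ and mean $(1+\gamma)/2$ under $\nu_\tau$, where $\gamma\ge c_1K\tau$ for a universal $c_1>0$.
2. $\mathrm{KL}(\nu_\tau\|\nu_0)\le5\tau^2HW/B$.

To see this, let $X$ be uniform on $B$ fixed images. Choose $f$ so that these images give the $B$ cyclic assignments of bands to bins. Given $X$, let the bands be independent. Under $P_0$, all bands have law $\nu_0$. Under $P_b$, the band in bin $b$ has law $\nu_\tau$ instead.

Assumptions (A1) and (A2) hold. The relative entropy of the calibration sample under $P_b$ with respect to $P_0$ is at most $5\tau^2N_b=L/4$. The $B+1$ vectors of bin means have pairwise sup-distance $\gamma/2$. By Lemma A.2, under one of the distributions the error is at least $\gamma/4$ with probability greater than $\alpha$. This is the assertion.

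If $K<400$, independent labels with $\gamma=2\tau$ have both properties. From now on let $K\ge400$, which implies $\delta(1)>0$.

**Step 2: weights between cells.** Divide each row into *cells* of four consecutive pixels, indexed by row and by position within the row.

Choose a finitely supported $w$, feasible in (4) with $p=1$, such that $\sum_zw_z\ge K/2$. Discard the 84 offsets with $\|z\|_\infty\le6$. The remaining weight is at least $K/4$. Map each remaining offset to the cell offset
$$
v(z)=\Big(\min\{|z_1|,|z_2|\},\ \big\lfloor(\|z\|_\infty-3)/4\big\rfloor\Big).
$$
This map is at most 16-to-one on $\mathbb H$. It satisfies $v_1\ge0$, $v_2\ge1$ and $\|(v_1,4v_2+3)\|\le\|z\|$. Let $c_v$ be the largest $w_z$ with $v(z)=v$, or zero if there is none. Then
$$
\kappa:=\sum_vc_v\ge\frac K{64},\qquad s:=\Big(\sum_vc_v^2\Big)^{1/2}\in(0,1].
$$
If $c_v>0$, then cell $u-v$ precedes cell $u$. Their pixels are at distance at most $\|(v_1,4v_2+3)\|$, so
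$$
c_v\le\delta(\|x-x'\|)\quad\text{for all }x\text{ in cell }u-v\text{ and }x'\text{ in cell }u. \tag{11}
$$

Call a cell $u$ *interior* if all cells $u-v$ with $c_v>0$ lie in the band. The weights depend only on $\delta$. We can thus choose $n_0(\delta)$ so large that the fraction of non-interior cells is at most $\kappa^{-2}$, and
$$
\tau\le\tfrac18,\qquad\tau\kappa\le s,\qquad4\tau+2\tau^2\kappa^2\le\delta(1). \tag{12}
$$

**Step 3: the field.** The sources will be the agreements within pairs of pixels. This leaves every pixel free to respond to earlier sources.

Write the labels as signs $y=2Y-1$, and split each cell into a left and a right pair. Given all earlier cells, the two pairs are independent, each with law
$$
\tfrac14\big(1+m_1y_1+m_2y_2+2\theta y_1y_2\big). \tag{13}
$$
Here $\theta=\tau$ for the left pair and $\theta=0$ for the right pair. The biases $m_1,m_2\in[-\frac18,\frac18]$ depend only on earlier cells and are specified below. Every probability in (13) is at least $1/8$.

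Let $\xi_u$ and $\xi_u'$ indicate that the signs agree in the left and the right pair of cell $u$. Under (13), agreement has probability $1/2+\theta$, whatever the biases are. Each indicator is therefore independent of all pixels before its pair. In particular, all the indicators are mutually independent.

For an interior cell, put
$$
Z_u=\frac1s\sum_vc_v\big(\xi_{u-v}-\tfrac12\big),\qquad Z_u'=\frac1s\sum_vc_v\big(\xi_{u-v}'-\tfrac12\big).
$$
Writing $x_\pm=\max\{\pm x,0\}$, set
$$
m_1=\frac s8\,\psi(Z_u)\,\psi(Z_u')_+,\qquad m_2=\frac s8\,\psi(Z_u)\,\psi(Z_u')_- .
$$
Then $m_1m_2=0$, which will keep the influence within a pair small. Since $Z_u'$ is symmetric and independent of $Z_u$, both biases have expectation
$$
\gamma=\frac s8\,\mathbb E\psi(Z_u)\,\mathbb E\psi(Z_u')_+ .
$$
This number is determined by $\tau$ and the weights. In non-interior cells, set $m_1=m_2=\gamma$. This defines $\nu_\tau$, under which every label has mean $(1+\gamma)/2$. Setting $\tau=0$ defines $\nu_0$, for which $\gamma=0$ by symmetry.

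**Step 4: the size of $\gamma$.** By Lemma A.4 with $p=1$, and by (12),
$$
\frac{\tau\kappa}{6s}\le\mathbb E\psi(Z_u)\le\frac{\tau\kappa}{3s}.
$$
The variable $2Z_u'$ is a Rademacher sum with second moment $1$ and fourth moment at most $3$. The Paley–Zygmund inequality gives $\mathbb P(|Z_u'|\ge1/4)\ge3/16$. Hence $\mathbb E\psi(Z_u')_+\ge\frac12\cdot\frac3{16}\cdot\frac1{12}=\frac1{128}$, and
$$
\frac{\tau\kappa}{6144}\le\gamma\le\frac{\tau\kappa}{24}. \tag{14}
$$
Since $\kappa\ge K/64$, property 1 follows.

**Step 5: the envelope.** Fix a pixel $x$ in cell $u$ and a past, and give $x$ opposite values in two copies.

If $x$ is the first pixel of its pair, couple the second pixel optimally. From (13), $\mathbb E[y_2\mid y_1]=(m_2+2\theta y_1)/(1+m_1y_1)$. By (12) and (14), the disagreement probability is
$$
\frac{|2\theta-m_1m_2|}{1-m_1^2}\le2(2\tau+\gamma^2)\le\delta(1).
$$

For every later pair, use the same product $\omega=y_1y_2$ in both copies. This is possible because its law does not depend on the past. Then sample $y_1$ with a common uniform variable, using
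$$
\mathbb P(y_1=1\mid\omega)=\frac12+\frac{m_1+\omega m_2}{2(1+2\theta\omega)}.
$$
If the two copies have biases $(m_1,m_2)$ and $(\tilde m_1,\tilde m_2)$, the pair disagrees with probability at most $\frac12(|m_1-\tilde m_1|+|m_2-\tilde m_2|)$.

The only indicator that can differ between the copies is that of the pair containing $x$. Thus the biases can differ only in cells $u+v$ with $c_v>0$. In such a cell, each bias differs by at most $\frac s8\cdot\frac{c_v}{3s}=c_v/24$. By (11) and Lemma A.3, $\nu_\tau\in\mathcal P^*(D,1)$. The same argument applies to $\nu_0$.

**Step 6: the entropy.** In interior cells, the biases are the same functions of the past under $\nu_\tau$ and $\nu_0$. Given the same past, the two versions of (13) therefore differ by
$$
\tfrac14\big(2\theta y_1y_2+\gamma(y_1+y_2)\mathbf 1_{\{u\text{ not interior}\}}\big).
$$
All probabilities are at least $1/8$. The $\chi^2$-divergence, and hence the relative entropy, is thus at most $8\tau^2+4\gamma^2\mathbf 1_{\{u\text{ not interior}\}}$. By (14), its average over the pairs is at most $8\tau^2+4\gamma^2\kappa^{-2}\le9\tau^2$. A band has $HW/(2B)$ pairs, so the chain rule gives property 2. ∎

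### A.8 Proof of Proposition 4.1

For $r\ge1$, the number $N(r)$ of offsets $z\in\mathbb H$ with $\|z\|\le r$ satisfies $N(r)\asymp r^2$ and $N(r)\le4r^2$. Summing over annuli gives
$$
\sum_{z\in\mathbb H}e^{-(\|z\|/\ell)^\beta}\asymp\sum_{z\in\mathbb H}e^{-(\|z\|/\ell)^\beta/2}\asymp\ell^2 ,
$$
with constants depending only on $\beta$. This proves the formula for $R$.

Suppose that $a\ell\le1$. The weights $w_z=a/e$ for $\|z\|\le\ell$ are feasible in (4). Hence $K\gtrsim1+a\ell^2$, and $K\le R$ gives the reverse inequality.

Suppose that $a\ell\ge1$, and put $\Lambda=\log(ea\ell)\ge1$ and $r=\ell\Lambda^{1/\beta}$. Since $\delta(r)=1/(e\ell)$, the weights $w_z=1/(er)$ for $\|z\|\le r$ are feasible. Hence $K\gtrsim r$.

For the upper bound, let $r'=2^{1/\beta}r$. For $d>r'$ we have $\delta(d)\le(e\ell)^{-1}e^{-(d/\ell)^\beta/2}$. Cauchy–Schwarz on the offsets with $\|z\|\le r'$ then gives
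$$
K\le1+\sqrt{N(r')}+\sum_{z\in\mathbb H,\ \|z\|>r'}\delta(\|z\|)\lesssim r+\ell\lesssim r.\qquad∎
$$
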